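# Outer Iterations versus Inner Steps: Lower Bounds for Catalyst-Type Envelopes in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An accelerating envelope such as Catalyst repeatedly runs a non-accelerated method on an $\ell_2$-regularized objective. We study the trade-off between the number $K$ of these calls and the total number $T$ of inner steps. The envelope may be randomized. It chooses the regularization, centre, starting point and duration of each call, and it sees all values and gradients at the iterates.

For $L_f$-smooth convex functions in sufficiently high dimension, initial distance $R$ and $T\ge C_nK$, we prove that the worst-case error is $\Omega(C_nL_fR^2/(KT))$. This holds for gradient descent with short steps ($C_n=1$), for alternating minimization over $p$ large blocks in any order ($C_n=p$), and for uniformly sampled coordinate descent with a fixed step ($C_n=n$). Our main result is the same bound, with $C_n=1$, for steepest descent with exact line search, whose steps may be very long. It holds up to a constant when $K\le T^{1-\delta}$ for a fixed $\delta>0$, and up to a factor $O(\ln^2T)$ in general. A Monteiro–Svaiter envelope attains the trade-off up to an iterated logarithm.

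## 1. Introduction

Catalyst [8] accelerates a given method by using it to solve proximal subproblems. Ivanova, Pasechnyuk, Grishchenko, Shulgin, Gasnikov and Matyukhin [6] built such an envelope on the Monteiro–Svaiter scheme [11]. They applied it to steepest descent, coordinate descent and alternating minimization. With a fixed regularization parameter $L\le L_f$, their estimates for accuracy $\varepsilon$ are
$$
K=O\Big(\sqrt{\tfrac{LR^2}{\varepsilon}}\Big)\ \text{ calls},\qquad
T=\tilde O\Big(C_n\sqrt{\tfrac{L_f}{L}}\sqrt{\tfrac{L_fR^2}{\varepsilon}}\Big)\ \text{ inner steps},
$$
where $C_n$ depends on the inner method. Thus fewer outer iterations cost more inner steps, and $KT=\tilde O(C_nL_fR^2/\varepsilon)$.

Could a better envelope intervene only rarely and keep the accelerated rate? The envelope of [6] discards all inner iterates except the last. On a quadratic this wastes a great deal. One run of steepest descent spans the Krylov space, so $K=1$ suffices for the error $O(L_fR^2/T^2)$. Extrapolation methods such as [16] exploit this fact.

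The lower bounds known to us do not settle the question. The classical bound $\Omega(L_fR^2/T^2)$ [13] does not involve $K$. Bounds for proximal oracles [7, 17] count exact proximal steps and ignore their cost. Luner and Grimmer [10] study averaging and simple extrapolation after a single run of gradient descent.

Our answer is the following. **For the inner methods considered below, in high dimension, no envelope improves the product $KT$ by more than logarithmic factors.**

In Section 2 we state the lower bound and reduce it to a property of one call. In Section 3 we verify this property for each inner method and prove a nearly matching upper bound. We also show that the arithmetic mean of the coordinate constants in the Catalyst coordinate method [6, 15] cannot be avoided by a single envelope that pays $n$ for each call.

The hard function combines known ingredients:

- a smoothed maximum of shifted linear functions [5, 12];
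- random directions and a norm term, which handle arbitrary queries [4, 17];
- Nesterov's tridiagonal quadratic [13].

For methods with short steps, our argument is close to the lower bounds for parallel and ball oracles [2, 4, 12].

Steepest descent needs a further idea. One exact line search can cross a whole linear piece, and the envelope can choose its centre and starting point to provoke such steps. We attach a hidden tridiagonal chain to every piece. The first contact with a new piece excites its chain, and this soon forces the method to zigzag. A perturbed form of Akaike's monotonicity property [1] then keeps the steps short.

## 2. The Main Scheme

Consider the problem $\min_{y\in\mathbb R^n}f(y)$. Here $f$ is convex, $\nabla f$ is $L_f$-Lipschitz in the Euclidean norm, and some minimizer satisfies $\|x_\star\|\le R$. As in [6], put
$$F_{L,x}(y)=f(y)+\tfrac L2\|y-x\|^2 .$$

In one *call*, the envelope chooses $L\ge0$, $x$ and $y^0$. It runs the inner method on $F=F_{L,x}$ from $y^0$ and stops it at any time. We consider four inner methods.

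- **GD** ($C_n=1$). The step is $y^{t+1}=y^t-h_t\nabla F(y^t)$ with $0<h_t\le 2/(L_f+L)$.
- **SD** ($C_n=1$). The step is the same, but $h_t$ minimizes $F$ along the line.
- **BD** ($C_n=p$). The variables form $p\ge2$ blocks of equal size. A step selects a block. It either minimizes $F$ over that block, or moves along the negative block gradient without passing the minimum on that line. This includes alternating minimization.
- **CDM** ($C_n=n$). A step selects a coordinate uniformly at random and takes a partial-derivative step of size $1/(L_f+L)$.

The envelope sees the iterates and the values of $f$ and $\nabla f$ at them. For SD and for the gradient steps of BD, it also sees $f$ and $\nabla f$ along each search line. The choices left open in GD and BD may depend on all of this information. Between calls the envelope may perform any randomized computation. At the end it outputs an arbitrary point $\hat x$.

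Below, $c$ and $C$ are positive absolute constants.

**Theorem 1.** *Let $K\ge1$ and $T\ge C_nK$. Put $\kappa=\ln(3T)/\ln(3T/K)$ for SD, and $\kappa=1$ for the other methods. For GD, SD and BD, take a suitable dimension $n$, bounded by a polynomial in $T$. For CDM, assume that $n$ is even and $n\ge CK^3\ln T$.*

*Then for every envelope with at most $K$ calls and $T$ inner steps there is a function $f$ as above such that, with probability at least $1/2$,*
$$f(\hat x)-f(x_\star)\ \ge\ \frac{c}{\kappa^2}\cdot\frac{C_nL_fR^2}{KT}.$$

If $K\le T^{1-\delta}$, then $\kappa\le1/\delta$. The theorem also shows that the rate $O(L_fR^2/T^2)$ requires $K=\Omega(T)$ for GD and $K=\Omega(T/\ln^2T)$ for SD.

### Standard calls

Put $\tau=\lceil 3T/(C_nK)\rceil$, so that $3\le\tau\le4T/(C_nK)$. A *standard call* has exactly $C_n\tau$ steps. A call with $t$ steps can be simulated by at most $1+t/(C_n\tau)$ standard calls: continue from the last iterate and ignore surplus steps. We may therefore assume that the envelope makes $2K$ standard calls.

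### The hard function

Let $\Lambda$ be a positive integer, chosen later, and put
$$N=2K\Lambda+1,\qquad D=80N^{3/2},\qquad \eta=\frac1{4\tau},\qquad \mu=\frac{\eta}{D^2}.$$
The variable $y$ is a $d\times m$ matrix with the Frobenius norm. Fix a unit vector $a\in\mathbb R^m$ and a positive semidefinite $m\times m$ matrix $Q$ as follows.

- For SD, number the columns $0,1,\dots,\tau+1$. Row and column $0$ of $Q$ vanish. On the remaining indices $Q$ is tridiagonal, with $2$ on the diagonal and $-1$ next to it. Take $a=(\sqrt{1-\mu},\sqrt\mu,0,\dots,0)$.
- For the other methods, take $a=\mathbf 1/\sqrt m$ and $Q=I-aa^\top$. For BD, $m=p$ and the blocks are the columns. For GD and CDM, $m=2$.

In all cases $\|Q\|\le4$ and $a^\top Qa\le2\mu$.

Let $e_1,\dots,e_N$ be a uniformly random orthonormal system in $\mathbb R^d$. Independently, let the numbers $b_k$ be independent and uniform on $[20k,20k+1]$. Define the *pieces* $\ell_k(y)=-b_k-\langle e_k,ya\rangle$. For $0\le j\le N$ put
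$$
\psi^j(y)=\max\{\|y\|-D,\ \ell_1(y),\dots,\ell_j(y)\},\qquad
\phi^j(y)=\min_\pi\{\psi^j(\pi)+\tfrac12\|y-\pi\|^2\},
$$
$$
f^j(y)=\eta\,\phi^j(y)+\tfrac12\langle y,yQ\rangle+\tfrac\mu2\|y\|^2 .
$$
We omit the superscript when $j=N$.

Each $\psi^j$ is convex and $1$-Lipschitz. Hence $\phi^j$ is convex, $1$-Lipschitz and $1$-smooth, and $\psi^j-\frac12\le\phi^j\le\psi^j$. It follows that $f^j$ is $5$-smooth and $\mu$-strongly convex. Since $f^j(0)\le0$ and $f^j(y)\ge\eta(\|y\|-D-\frac12)$, its minimizer has norm at most $2D$. All four methods commute with rescaling of values and arguments, so we may assume $L_f=5$ and $R=2D$.

Let $\pi$ be the minimizer in the definition of $\phi(y)$. Then $\|y-\pi\|\le1$ and
$$\nabla\phi(y)=y-\pi=\nu\frac{\pi}{\|\pi\|}-\sum_k\bar\gamma_k\,e_ka^\top ,$$
where $(\nu,\bar\gamma)$ is a probability vector supported on the terms that attain $\psi(\pi)$. The norm term can attain the maximum only when $\|\pi\|\ge1$; otherwise $\nu=0$ and the first summand is absent. Eliminating $\pi$ gives
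$$
\nabla\phi(y)=\omega y-\sum_k\gamma_k\,e_ka^\top,\qquad 0\le\omega\le\tfrac12,\qquad \gamma_k=(1-\omega)\bar\gamma_k. \tag{1}
$$

Fix one such representation at every point, and say that piece $k$ is *used* at $y$ if $\gamma_k>0$. If no piece beyond $j$ is used, then $\pi$ also satisfies the optimality condition for $\phi^j(y)$. In that case $f$ and $f^j$ have the same value and gradient at $y$.

Call $y$ *quiet in $k$* if $|\langle e_k,ya\rangle|\le6+\|y\|/D$.

**Lemma 1.** *Suppose that piece $k$ is used at $y$ and that $y$ is quiet in $k$. Then $\|y\|\le2D$, and $\langle e_i,ya\rangle\ge9$ for all $i<k$. In particular, $y$ is not quiet in any $i<k$.*

*Proof.* We have $\|y\|-1-D\le\ell_k(\pi)\le-13+\|y\|/D$, so $\|y\|\le2D$. Hence $\langle e_k,\pi a\rangle\ge-9$. The inequality $\ell_i(\pi)\le\ell_k(\pi)$ now gives $\langle e_i,\pi a\rangle\ge b_k-b_i-9\ge10$. Finally, use $\|y-\pi\|\le1$. ∎

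The next lemma reduces Theorem 1 to the following property of a single call.

**Property (P).** Fix any $j\le N-\Lambda$, any values of the first $j$ pieces, and any standard call. With probability at least $1-1/(10N)$, the call gives the same answer on $f$ as on $f^{j+\Lambda}$. The probability is over the remaining pieces and the randomness of the inner method.

**Lemma 2.** *If (P) holds and $d\ge N+10D^2$, then the conclusion of Theorem 1 holds with $\Lambda$ in place of $\kappa$.*

*Proof.* Consider the process in which call number $i$ is answered using $f^{i\Lambda}$. The data of that call depend only on the first $(i-1)\Lambda$ pieces and on random choices already made. By (P) and a union bound, this process coincides with the true one with probability at least $9/10$.

Its output depends on $f$ only through the first $N-1$ pieces. By Chebyshev's inequality, the output fails to be quiet in $N$ with probability at most $D^2/(d-N)\le1/10$.

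A point $\hat x$ that is quiet in $N$ satisfies $\psi(\hat x)\ge-20N-9$. To see this, use $\ell_N$ if $\|\hat x\|\le2D$, and the norm term otherwise. Therefore $f(\hat x)\ge-\eta(20N+10)$.

The point $\bar y=40N\sum_ke_ka^\top$ has norm $D/2$ and satisfies $\psi(\bar y)\le-40N$. Hence $f(\bar y)\le-40N\eta+\eta$. With probability at least $4/5$, the error is thus at least
$$13N\eta=\frac{13\,\eta}{128000\,N^2}\,L_fR^2 .$$
It remains to substitute $N\le3K\Lambda$ and $\eta\ge C_nK/(16T)$, and to fix $f$ by averaging. ∎

### Coordinates for the new directions

This paragraph applies to GD, SD and BD, for which we take $d=\lceil N+160mN^2D^2\rceil$. In the setting of (P), call the pieces $k>j$ *new*. Let $V$ be spanned by $e_1,\dots,e_j$ and the columns of $x$ and $y^0$. Let $W$ be spanned by the new vectors $e_k$.

Write $P_V$ for the orthogonal projection onto $V$. Then $\mathbb E\sum_{k>j}\|P_Ve_k\|^2\le2mN/(d-N)$. So, with probability at least $1-1/(20N)$,
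$$|\langle v,w\rangle|\le\frac{\|v\|\,\|w\|}{2D}\qquad\text{for all } v\in V,\ w\in W. \tag{2}$$

Assume (2). Every matrix with columns in $V+W$ has a unique representation $y=v+\sum_{k>j}e_k\xi_k^\top$, where the columns of $v$ lie in $V$. Since $\|y\|^2\ge\frac12(\|v\|^2+\sum_k\|\xi_k\|^2)$, we obtain
$$\|\xi_k\|\le2\|y\|,\qquad |\langle e_k,ya\rangle-\langle\xi_k,a\rangle|\le\|y\|/D. \tag{3}$$
By (1), the columns of $\nabla F(y)$ also lie in $V+W$. The coefficient of $e_k$ in $\nabla F(y)$ is
$$\alpha_k=\big(Q+(L+\mu+\eta\omega)I\big)\xi_k-\eta\gamma_ka. \tag{4}$$

All iterates have their columns in $V+W$. For an exact block minimization, this follows from (1) and the optimality condition at the new point. Initially $\xi_k^0=0$, and $\xi_k^t$ stays zero as long as piece $k$ has not been used.

**Lemma 3.** *Assume (2). If the iterates use no piece beyond $j+\Lambda-1$, then the call gives the same answer on $f$ and on $f^{j+\Lambda}$.*

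*Proof.* At all iterates and on all search lines, $\xi_k=0$ for $k\ge j+\Lambda$. By (3), these points are quiet in every such $k$. By Lemma 1, no piece beyond $j+\Lambda$ is used there, so the values and gradients of the two functions agree. Exact minimizers over lines and blocks are unique and are characterized by the gradient. The claim follows by induction on the steps. ∎

## 3. Applications

### 3.1. Steepest Descent

We prove (P) with $\Lambda=O(\kappa)$.

Let $\hat y^0,\dots,\hat y^\tau$ be the iterates of the same call on $f^j$. Let $\hat\pi^t$ be the minimizer defining $\phi^j(\hat y^t)$. These points do not depend on $b_{j+1}$. Put $\Delta=\ell_{j+1}-\psi^j$ and $\zeta=1/(80N\tau)$. Since $b_{j+1}$ is uniform on an interval of length one, with probability at least $1-1/(20N)$ we have
$$|\Delta(\hat\pi^t)|\ge\zeta\qquad\text{for all }t\le\tau. \tag{5}$$

**Lemma 4.** *Assume (2) and (5), and put $P=3072D/(\zeta\mu^{3/2})$. The new pieces used by the iterates are $j+1,\dots,j+r$ for some*
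$$r\le21+3\,\frac{\ln P}{\ln\tau}.$$

*Proof.* Write $g^t=\nabla F(y^t)$, and set $h_t=0$ if $g^t=0$. Then $\xi_k^{t+1}=\xi_k^t-h_t\alpha_k^t$. Strong convexity of $F$ gives $h_t(L+\mu)\le1$.

*Step 1: passing a piece requires a large total step size.* Let $s_k$ be the first time at which the new piece $k$ is used. At that time $\xi_k=0$, so Lemma 1 gives $\|y^{s_k}\|\le2D$.

Let $k>j$, and suppose that piece $k+1$ is used. At time $s_{k+1}$, Lemma 1 and (3) give
$$\langle\xi_k,a\rangle\ge7,\qquad \sqrt\mu\,|\xi_k(1)|\le4\sqrt\eta\le2 .$$
Hence $\xi_k(0)\ge5$. In particular $s_k<s_{k+1}$, so the new pieces are first used in increasing order.

If $\eta h_t<1$, then (4) gives $|\xi_k^{t+1}(0)|\le|\xi_k^t(0)|+\eta h_t$. So between $s_k$ and $s_{k+1}$, either some $\eta h_t$ is at least $1$, or these numbers sum to at least $5$.

We may assume $r\ge2$. With $s=s_{j+1}$, we have shown that
$$r-1\le\sum_{t=s}^{\tau-1}\min\{1,\eta h_t\}. \tag{6}$$

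If $L+\mu>1$, the right side of (6) is less than $1/4$, which is impossible. Hence $L+\mu\le1$ and $F$ is $6$-smooth. Convexity and the monotonicity of the method give
$$F(y^s)-4D\|g^s\|\le F(y^{s_{j+2}})\le F(y^{s+1})\le F(y^s)-\tfrac1{12}\|g^s\|^2 .$$
Therefore
$$\|g^s\|\le48D. \tag{7}$$

*Step 2: the first contact is not too weak.* Let $\pi$, $\bar\gamma=\bar\gamma_{j+1}$ and $\gamma=\gamma_{j+1}$ refer to the point $y^s$. We claim that
$$\eta\gamma\ge\mu\zeta/32. \tag{8}$$
This is clear if $\bar\gamma=1$, so assume $0<\bar\gamma<1$. No other new piece is used at time $s$. Both $\ell_{j+1}$ and $\psi^j$ therefore attain $\psi(\pi)$, which means that $\Delta(\pi)=0$. The function $\Delta$ is $2$-Lipschitz, so (5) gives $\|\pi-\hat\pi^s\|\ge\zeta/2$.

Before time $s$, the runs on $f$ and on $f^j$ coincide. Thus $y^s$ and $\hat y^s$ minimize their objectives on the same line $\mathcal L$. For $s=0$, take $\mathcal L=\{y^0\}$. The function
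$$G(z)=\min_{y\in\mathcal L}\Big\{\tfrac\eta2\|y-z\|^2+\tfrac12\langle y,yQ\rangle+\tfrac\mu2\|y\|^2+\tfrac L2\|y-x\|^2\Big\}$$
is strongly convex with modulus $\eta\mu/(\eta+\mu)\ge\mu/2$.

The point $\hat\pi^s$ minimizes $G+\eta\psi^j$. By the optimality conditions at $y^s$, the point $\pi$ minimizes the convex function
$$G+\eta(1-\bar\gamma)\psi^j+\eta\bar\gamma\,\ell_{j+1}=G+\eta\psi^j+\eta\bar\gamma\Delta .$$
Consequently,
$$\tfrac\mu4\|\pi-\hat\pi^s\|^2\le\eta\bar\gamma\big(\Delta(\hat\pi^s)-\Delta(\pi)\big)\le2\eta\bar\gamma\|\pi-\hat\pi^s\| .$$
This gives $\eta\bar\gamma\ge\mu\zeta/16$. Since $\gamma\ge\bar\gamma/2$, inequality (8) follows.

*Step 3: the contact travels along the chain.* Write $\xi=\xi_{j+1}$ and $\alpha=\alpha_{j+1}$. We have $\xi^s=0$ and $|\alpha^s(1)|=\eta\gamma\sqrt\mu$.

The matrix $Q$ is tridiagonal and $a$ is supported on $\{0,1\}$. By induction from (4), $\xi^{s+i}$ vanishes at indices above $i$, and $\alpha^{s+i}$ vanishes at indices above $i+1$. Moreover, for $i\ge1$,
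$$\alpha^{s+i}(i+1)=-\xi^{s+i}(i)=h_{s+i-1}\,\alpha^{s+i-1}(i).$$
Thus neither the regularization nor later contacts can cancel this leading entry. By (3) and (8),
$$\|g^{t'}\|\ge\frac{\zeta\mu^{3/2}}{64}\prod_{t=s}^{t'-1}h_t\qquad(s\le t'\le\tau).$$
In particular, by induction, none of these gradients vanishes.

Define $\sigma_t=\|g^{t+1}\|/(h_t\|g^t\|)$. The last bound and (7) give
$$\prod_{t=s}^{t'-1}\sigma_t\ge\frac1P\qquad(s\le t'\le\tau). \tag{9}$$

*Step 4: zigzagging persists.* There is a symmetric operator $S_t$ with $0\preceq S_t\preceq I$ that maps $v=y^{t+1}-y^t$ to $w=\nabla\phi(y^{t+1})-\nabla\phi(y^t)$. Indeed, $\|w\|^2\le\langle w,v\rangle$, so we can take $S_t=w\otimes w/\langle w,v\rangle$, or $S_t=0$ if $w=0$.

Define $H_tz=zQ+\eta S_tz$. Then $0\preceq H_t\preceq5I$, $\|H_{t+1}-H_t\|\le\eta$, and
$$g^{t+1}=g^t-h_t\big(H_t+(L+\mu)I\big)g^t .$$

Let $u^t=g^t/\|g^t\|$. Exact line search gives $u^{t+1}\perp u^t$. Therefore $1/h_t=\langle u^t,H_tu^t\rangle+L+\mu$, and the component of $H_tu^t$ orthogonal to $u^t$ equals $-\sigma_tu^{t+1}$. It follows that
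$$\sigma_t^2\le\|H_tu^t\|^2\le5\langle u^t,H_tu^t\rangle\le5/h_t, \tag{10}$$
$$\sigma_{t+1}\ge|\langle u^t,H_{t+1}u^{t+1}\rangle|\ge|\langle H_tu^t,u^{t+1}\rangle|-\eta=\sigma_t-\eta. \tag{11}$$
For a quadratic, (11) holds with $\eta=0$ and is Akaike's monotonicity of the variance [1].

*Step 5: counting.* Let $t'$ be the first time $t\ge s$ with $\sigma_t\ge\frac12$, or $t'=\tau$ if there is none.

For $t\ge t'$, inequality (11) gives $\sigma_t\ge\frac12-\tau\eta=\frac14$. Hence $h_t\le80$ by (10). These steps contribute at most $20$ to (6).

For $s\le t<t'$, put $z_t=\sigma_t^{-2}>4$. The function $z/\ln z$ increases for $z\ge3$, so (10) gives
$$\min\{1,\eta h_t\}\le\frac54\min\Big\{1,\frac{z_t}\tau\Big\}\le\frac54\cdot\frac{\ln z_t}{\ln\tau}.$$
By (9), the sum of $\ln z_t$ over these steps is at most $2\ln P$. Substituting both contributions into (6) proves the lemma. ∎

We have $P=O(N^7\tau^{5/2})$ and $N\le3K\Lambda$. The bound of Lemma 4 is therefore
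$$O\Big(\frac{\ln(K\tau)}{\ln\tau}+\ln\Lambda\Big)=O(\kappa+\ln\Lambda).$$
For $\Lambda=\lceil C\kappa\rceil$ with $C$ large enough, it is at most $\Lambda-1$. Lemma 3 gives (P), and Lemma 2 proves Theorem 1 for SD.

### 3.2. Gradient Descent and Alternating Minimization

Here we take $\Lambda=2$ and assume (2). It suffices to show that $|\langle\xi_k^t,a\rangle|\le6$ for all $k>j$ and all $t$. Indeed, every iterate is then quiet in every new piece. By Lemma 1 no piece beyond $j+1$ is used, and Lemma 3 gives (P). Fix $k>j$ and drop this index.

**GD.** The matrix $I-h_t(Q+(L+\mu+\eta\omega)I)$ has norm at most $1$. By (4), $\|\xi^{t+1}\|\le\|\xi^t\|+\eta h_t$. Hence $\|\xi^t\|\le2\eta\tau/5<6$.

**BD.** Put $q=1-1/p\ge\frac12$. Consider a step on block $i$, and let
$$w=\frac1{p-1}\sum_{l\ne i}\xi(l)+\frac{\eta\gamma}{q\sqrt p}.$$
By (4), $\alpha(i)=(q+L+\mu+\eta\omega)\xi(i)-qw$.

An exact minimization makes $\alpha(i)$ vanish at the new point. Hence $|\xi^+(i)|\le|w|$, where $\gamma$ is taken at the new point.

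Now consider a gradient step of size $h$, with $h=0$ if the block gradient vanishes. The function $F$ is $(q+L+\mu)$-strongly convex in the block. As the step does not pass the minimum, $h(q+L+\mu)\le1$. Hence
$$\xi^+(i)=\theta\,\xi(i)+hq\,w,\qquad -\eta\le\theta\le1-hq .$$

In both cases,
$$|\xi^+(i)|\le\max\{|\xi(i)|,\ |w|+\eta|\xi(i)|\}.$$

Divide the call into at most $2\tau$ epochs of at most $\lceil p/2\rceil$ steps. Let $M$ be the value of $\|\xi\|_\infty$ at the start of an epoch, and let $M'$ be its maximum during the epoch. Before any step of the epoch, at most $(p-1)/2$ entries have changed. Therefore $|w|\le(M+M')/2+2\eta/\sqrt p$.

If $M'>M$, apply this bound at the first step that attains $M'$. In either case we obtain
$$(1-2\eta)M'\le M+4\eta/\sqrt p .$$
Since $(1-2\eta)^{-2\tau}\le3$, we have $\|\xi\|_\infty\le24\tau\eta/\sqrt p=6/\sqrt p$ throughout the call. Thus $|\langle\xi,a\rangle|\le6$, and Theorem 1 follows for GD and BD.

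### 3.3. Random Coordinate Descent

A scalar step does not preserve $V+W$, so we argue directly. Take $\Lambda=2$ and $d=n/2$. The assumption on $n$ gives $d\ge N+10D^2$. By Lemma 1, property (P) follows if, with probability at least $1-1/(10N)$, all iterates are quiet in all new pieces.

Let $v^t$ be the iterates obtained from the same starting point and the same sampled coordinates, with the term $\eta\phi$ removed from $F$. They do not depend on the new pieces. For a fixed $u\in\mathbb R^d$ and $k>j$, concentration on the sphere gives
$$\Pr\{|\langle e_k,u\rangle|>\|u\|/D\}\le2\exp\Big(-\frac{d-N}{2D^2}\Big).$$
Here $D^2=O(K^3)$ and $n\ge CK^3\ln T$. Apply a union bound to the vectors $v^ta$ and to the coordinate vectors. With probability at least $1-1/(20N)$,
$$|\langle e_k,v^ta\rangle|\le\|v^t\|/D\quad\text{and}\quad\|e_k\|_\infty\le1/D\qquad\text{for all }k>j\text{ and all }t. \tag{12}$$

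Put $w^t=y^t-v^t$. A step replaces one entry of $w^t$ by a combination of the two entries in its row. The coefficients are nonnegative and sum to at most $1$. The step then subtracts $\eta/(5+L)$ times the sampled partial derivative of $\phi$.

Let $z(i)$ be the sum of the absolute values of these derivatives over all steps in row $i$. Then every entry of $w^t$ in that row is at most $\eta z(i)/5$ in absolute value. Consequently,
$$\|w^t\|\le\eta\|z\|,\qquad |\langle e_k,w^ta\rangle|\le\eta\langle|e_k|,z\rangle,$$
where $|e_k|$ is taken entrywise.

Condition on $f$, and recall that $\|\nabla\phi\|\le1$. Each of the $n\tau$ increments of $z$ has a conditional mean of norm at most $\sqrt2/n$, and a conditional second moment at most $1/n$. Hence $z=\bar z+Z$, where $\|\bar z\|\le\sqrt2\tau$ and $Z$ is a sum of martingale differences with
$$\mathbb E\|Z\|^2\le\tau,\qquad \mathbb E\langle|e_k|,Z\rangle^2\le\tau\|e_k\|_\infty^2 .$$

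Suppose that the second bound in (12) holds. By Chebyshev's inequality, $\|Z\|\le D\tau$ and $\langle|e_k|,Z\rangle\le\tau$ for all new $k$, except with probability at most $(N+1)/D^2\le1/(20N)$. Then $\|w^t\|\le D$ and $|\langle e_k,w^ta\rangle|\le1$. The first bound in (12) now gives $|\langle e_k,y^ta\rangle|\le2+\|y^t\|/D$. This completes the proof of Theorem 1. ∎

For coordinate Lipschitz constants $\beta_i$, put
$$\overline L_f=\frac1n\sum_i\beta_i,\qquad \widetilde L_f=\Big(\frac1n\sum_i\sqrt{\beta_i}\Big)^2 .$$
The estimate for Catalyst coordinate descent [6, 15] contains $\overline L_f$. The iteration count of the directly accelerated method [14] contains the smaller constant $\widetilde L_f$. A different envelope cannot close this gap.

**Corollary 1.** *Let $b\le n$ be even, with $b\ge CK^3\ln(nK)$. Let $\beta_i=\beta$ for $i\le b$, and $\beta_i=(b/n)^2\beta$ otherwise. Then $\widetilde L_f\le4(b/n)\overline L_f$.*

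*Let the inner method sample $i$ with probability proportional to $\beta_i+L$ and use the step size $1/(\beta_i+L)$. Charge $n$ for a call and $1$ for a step. Every envelope of total cost at most $nK$ has error $\Omega(\overline L_fR^2/K^2)$, with probability at least $1/2$, on some convex function with these constants.*

*Proof.* Let $f$ depend only on the first $b$ coordinates. The steps on these coordinates form a run of CDM, and the envelope can simulate the other steps itself. Apply Theorem 1 in dimension $b$ with $L_f=\beta$ and $T=nK$. Both claims then follow from $b\beta/n\le\overline L_f\le2b\beta/n$ and $\widetilde L_f\le4(b/n)^2\beta$. ∎

### 3.4. Theoretical Guarantees

For the upper bound, assume that the inner method satisfies
$$\mathbb E\big[F(y^{t+1})\mid y^0,\dots,y^t\big]\le F(y^t)-\frac{\|\nabla F(y^t)\|^2}{2C_n(L_f+L)} \tag{13}$$
for every $F=F_{L,x}$. This holds for SD, for CDM, for GD with step $1/(L_f+L)$, and for alternating minimization with the Gauss–Southwell rule.

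We use the following result of Monteiro and Svaiter [11, Theorem 3.6 and Lemma 3.7], in the form given in [6]. Suppose that at each centre $x$ their scheme receives a point $y$, and the gradient $\nabla f(y)$, with
$$\|\nabla F_{L,x}(y)\|\le\tfrac L2\|y-x\|. \tag{14}$$
Then its error after $K_0$ iterations is at most $2LR^2/K_0^2$.

In [6], reaching (14) with a deterministic method costs $O(C_n\frac{L_f}L\ln\frac{2L_f}L)$ steps. A few additional calls remove the logarithm. The rapidly changing schedule below is similar in spirit to the warm start in [3]. We write $\log^*$ for the iterated logarithm.

**Theorem 2.** *Assume (13), and let $0<L\le L_f$ and $K_0\ge1$. There is an envelope with error at most $\varepsilon=2LR^2/K_0^2$ that makes $O(K_0\log^*(2L_f/L))$ calls and $O(K_0C_nL_f/L)$ steps in expectation. For CDM, and for GD with step $1/(L_f+L)$, $K_0$ calls suffice.*

*Proof.* Fix a centre $x$. Let $y_\star$ minimize $F_{L,x}$ and put $\rho=\|y_\star-x\|$. If $\rho=0$, then $x$ satisfies (14), so assume $\rho>0$.

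Define $A_0=1$ and $A_{i+1}=\min\{\exp\sqrt{A_i},\,2L_f/L\}$, stopping when $A_r=2L_f/L$. Then $r=O(\log^*(2L_f/L))$. Since $\exp\sqrt A\ge1.8A$, we also have $\sum_iA_i^{-1/2}=O(1)$.

For $i=r,r-1,\dots,0$ we construct points $y_i$ with
$$\mathbb EF_{A_iL,x}(y_i)\le f(y_\star)+A_iL\rho^2. \tag{15}$$
We can take $y_r=x$, because $f(x)\le f(y_\star)+L\rho^2+L_f\rho^2/2$.

To obtain $y_i$, run the method on $F_{A_iL,x}$ from $y_{i+1}$. The minimum of this function is at most $f(y_\star)+A_iL\rho^2/2$. Its expected initial value is at most $f(y_\star)+A_{i+1}L\rho^2$. By (13) and strong convexity, each step multiplies the expected gap by at most $1-A_iL/(3C_nL_f)$. Hence (15) holds after
$$\Big\lceil\frac{3C_nL_f}{A_iL}\ln\frac{2A_{i+1}}{A_i}\Big\rceil$$
steps. These numbers sum to $O(C_nL_f/L)$.

At $y_0$, the expected gap of $F_{L,x}$ is at most $L\rho^2/2$. Continue the last call until (14) holds. If $\|\nabla F_{L,x}(y)\|\le L\rho/3$, then $\|y-y_\star\|\le\rho/3$, and (14) follows. So every further step decreases $F_{L,x}$ in conditional expectation by at least $L^2\rho^2/(36C_nL_f)$. The expected number of these steps is at most $18C_nL_f/L$.

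For GD and CDM started at $x$, the expected gap after $t$ steps is at most $C_n(L_f+L)\rho^2/(C_n+t)$ [9]. It reaches $L\rho^2/2$ within $\lceil4C_nL_f/L\rceil$ steps of a single call. ∎

The table gives the resulting bounds on $KT\varepsilon/(L_fR^2)$, under the assumptions of Theorems 1 and 2.

| Inner method | Any envelope | Envelope of Theorem 2 |
|---|---|---|
| Gradient descent | $\Omega(1)$ | $O(1)$ |
| Steepest descent | $\Omega\big(\ln^2(3T/K)/\ln^2(3T)\big)$ | $O(\log^*(2L_f/L))$ |
| Alternating minimization | $\Omega(p)$ | $O(p\log^*(2L_f/L))$ |
| Random coordinate descent | $\Omega(n)$ | $O(n)$ |

## Conclusion

In high dimension, and up to the logarithmic factors in the table, the factor $\sqrt{L_f/L}$ in the estimate of [6] is the price that any envelope pays for making only $\sqrt{LR^2/\varepsilon}$ calls. Storing the inner trajectory, choosing warm starts, randomizing and using exact line search do not remove it.

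We have not determined whether the factor $\kappa^2$ for steepest descent, or the iterated logarithm in Theorem 2, is necessary. Our scalar coordinate result assumes a fixed step size; adaptive step sizes are covered only for large blocks.

## References

1. H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.* 11, 1959.
2. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.
3. Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. *ICML*, 2022.
4. J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* 21, 2020.
5. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
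6. A. Ivanova, D. Pasechnyuk, D. Grishchenko, E. Shulgin, A. Gasnikov, V. Matyukhin. Adaptive Catalyst for smooth convex optimization. arXiv:1911.11271.
7. U. Jang, S. Das Gupta, E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
8. H. Lin, J. Mairal, Z. Harchaoui. A universal Catalyst for first-order optimization. *NeurIPS*, 2015.
9. Z. Lu, L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.* 152, 2015.
10. A. Luner, B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493.
11. R. D. C. Monteiro, B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23, 2013.
12. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
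13. Yu. Nesterov. *Lectures on Convex Optimization.* Springer, 2018.
14. Yu. Nesterov, S. U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. *SIAM J. Optim.* 27, 2017.
15. D. Pasechnyuk, V. Matyukhin. On the computational efficiency of Catalyst accelerated coordinate descent. arXiv:2103.06688.
16. D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. *NeurIPS*, 2016.
17. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
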